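# Repairing the Improved Knowledge Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved knowledge gradient (iKG) algorithm of Yang, Gao and Ho is a one-step look-ahead policy for best arm identification (BAI). Their main theorem asserts that iKG reaches the optimal sampling rates and the fastest possible rate of posterior convergence. We show that this theorem is false as stated, already for two arms. We then change the index of a single arm, the estimated best one, and prove every conclusion of the theorem for the repaired algorithm under the original assumptions. The proof is short and pathwise. It rests on two one-sided inequalities, one that holds whenever the best arm is pulled and one that holds whenever another arm is pulled.

## 1 Introduction

In best arm identification (BAI), an agent divides a sampling budget among $k$ arms and then names the arm it believes to have the largest mean. For normal samples, the best static allocation solves the equations of Glynn and Juneja [3]. The same allocation maximizes the exponential rate at which the posterior probability of error vanishes [4, 5]. Since it depends on the unknown means, one looks for simple policies that learn it.

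Yang, Gao and Ho [1] proposed such a policy by modifying the knowledge gradient [2]. Theorem 1 of [1] makes three claims: the sampling rates of iKG solve the Glynn–Juneja equations, its posterior error decays at the corresponding rate $\Gamma$, and no algorithm does better than $\Gamma$. The third claim is true. The first two are not, so **the theorem cannot be proved for the algorithm as published**.

**Contributions.** We give a two-arm counterexample (Proposition 2). We then prove all three claims for a repaired algorithm that keeps the published index of every arm except the estimated best one (Theorem 1). Variances may be unequal, non-best means may be tied, and no exploration is forced. The whole proof is in Appendices A and C and uses no result of [1]. Separately, we bound the true rate of the published algorithm under equal variances and show that the most obvious correction of it still fails (Propositions 3 and 4).

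The closest work is that of Chen and Ryzhov [6, 7], whose balance test we use for the repair. The test also appears in the AT2 algorithm [8]. The idea that an arm oversampled relative to the best arm stops being chosen is due to You et al. [9], building on Russo [4]; see also [10, Lemma 22]. What we add is a shorter way of combining the two. At the moment of each pull, the test supplies exactly the inequality that the oversampling argument needs. We therefore need no prior proof that the balance equation holds in the limit, no growth rates for the sample counts, and no bounds on the time between pulls. In comparison, [8] uses forced exploration, a fluid limit and the implicit function theorem, and the corresponding result for top-two Thompson sampling [11, Theorem 2] assumes distinct means. Those two papers also bound expected stopping times, which we do not.

## 2 Improved Knowledge Gradient and its Limitations

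This section recalls the model and the algorithm of [1]. Arm $i\in\{1,\dots,k\}$, $k\ge2$, yields independent $\mathcal N(\mu_i,\sigma_i^2)$ samples, with $\sigma_i>0$ known. The best arm is unique. We label it $1$ and put $\Delta_i=\mu_1-\mu_i>0$ for $i\ne1$.

Every arm is first pulled $n_0\ge1$ times. After $t$ samples in total, let $T_{t,i}$ and $\mu_{t,i}$ be the count and sample mean of arm $i$, and let $T_t=(T_{t,1},\dots,T_{t,k})$. Under the non-informative prior, the unknown means have independent posteriors $\theta_i\sim\mathcal N(\mu_{t,i},\sigma_i^2/T_{t,i})$. We call $b=I_t^*=\arg\max_i\mu_{t,i}$ the *leader* and the other arms *challengers*. As in [1, eq. (4)], the error $1-\mathbb P\{I_n^*=I^*\}$ is the posterior probability

$$p_n=\mathbb P\{\theta_i>\theta_{I_n^*}\text{ for some }i\mid\text{the first }n\text{ samples}\}.$$

Limits hold almost surely under the true means. For adaptive policies, the frequentist error can behave very differently from $p_n$ [12].

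For a vector $v$ with positive entries, define

$$G_i(v)=\frac{\Delta_i^2}{2(\sigma_1^2/v_1+\sigma_i^2/v_i)},\qquad G(v)=\min_{i\ne1}G_i(v),$$

and extend $G$ continuously by $0$ to vectors with a zero entry. The sampling rates $w$ and the rate $\Gamma$ claimed in [1] are given by

$$\sum_{i=1}^k w_i=1,\qquad \frac{w_1^2}{\sigma_1^2}=\sum_{i\ne1}\frac{w_i^2}{\sigma_i^2},\qquad G_i(w)=\Gamma\quad(i\neq1).\tag{1}$$

The next proposition is known in substance [3, 4, 5]. We prove it directly.

**Proposition 1.** *System (1) has a unique positive solution. On the probability simplex, $G(v)\le\Gamma$, with equality only at $v=w$. For any BAI algorithm, almost surely,*

$$-\frac1n\log p_n=G(T_n/n)+o(1).$$

We now turn to iKG. For a challenger $i$, put

$$V_{t,i}=\frac{\sigma_b^2}{T_{t,b}}+\frac{\sigma_i^2}{T_{t,i}},\qquad Z_{t,i}=\frac{(\mu_{t,b}-\mu_{t,i})^2}{2V_{t,i}}.$$

To value a pull of arm $j$, Proposition 3 of [1] replaces $\sigma_j^2/T_{t,j}$ by $\sigma_j^2/(T_{t,j}+1)+\sigma_j^2/(T_{t,j}+1)^2$. This lowers it by

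$$\delta_{t,j}=\frac{\sigma_j^2}{T_{t,j}(T_{t,j}+1)^2}.$$

Lowering $V_{t,i}$ by $\delta$ lowers $e^{-Z_{t,i}}$ by

$$f_{t,i}(\delta)=e^{-Z_{t,i}}\left(1-\exp\Big(-\frac{Z_{t,i}\,\delta}{V_{t,i}-\delta}\Big)\right),\tag{2}$$

which is strictly increasing in $\delta$ whenever $Z_{t,i}>0$. The published indices are therefore exactly

$$\mathrm{iKG}_{t,i}=f_{t,i}(\delta_{t,i})\quad(i\ne b),\qquad \mathrm{iKG}_{t,b}=\sum_{i\ne b}f_{t,i}(\delta_{t,b}),\tag{3}$$

and iKG pulls an arm of largest index, with ties broken in a fixed order.

**Proposition 2.** *Let $k=2$, $\Delta_2=1$, $\sigma_1=8$ and $\sigma_2=1$. Then $w=(8/9,1/9)$ and $\Gamma=1/162$. Under iKG, however, almost surely*

$$T_n/n\to(4/5,1/5)\qquad\text{and}\qquad-\frac1n\log p_n\to\frac1{170}.$$

*The frequentist probability of false selection also has exponent $1/170$.*

Theorem 1 of [1] thus fails under either reading of its error probability. Its proof treats the differences in (3) as derivatives with respect to $T_{t,j}$. They are in fact increments over a step of length $1/(T_{t,j}+2)$, and this factor, which depends on the arm, is lost.

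## 3 Balanced iKG

In this section we repair the leader's index. With the sample means held fixed, a pull of the leader raises $Z_{t,i}$, to first order, as much as $\sigma_b^2T_{t,i}^2/(\sigma_i^2T_{t,b}^2)$ pulls of challenger $i$ would. It helps against all challengers at once, so it is worth

$$\rho_t=\frac{\sigma_b^2}{T_{t,b}^2}\sum_{i\ne b}\frac{T_{t,i}^2}{\sigma_i^2}$$

challenger pulls. We give the leader the index $\rho_t\max_{i\ne b}\mathrm{iKG}_{t,i}$, let it win ties, and leave the other indices unchanged. The leader is then pulled exactly when $\rho_t\ge1$, which is the test of [6].

> **Algorithm 1: Balanced iKG**
>
> **Input:** $k\ge2$, $n$.
>
> 1. Pull every arm $n_0$ times and set $t=kn_0$.
> 2. While $t<n$:
>    - If $\rho_t\ge1$, pull $I_t^*$. Otherwise pull an arm in $\arg\max_{i\ne I_t^*}\mathrm{iKG}_{t,i}$.
>    - Increase $t$ by one and update the counts, the means and the leader.
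>
> **Output:** $I_n^*$.

**Theorem 1.** *Under balanced iKG, almost surely,*

$$T_n/n\to w\qquad\text{and}\qquad\lim_{n\to\infty}-\frac1n\log p_n=\Gamma,$$

*where $w$ and $\Gamma$ solve (1). Moreover, every BAI algorithm satisfies $\limsup_{n\to\infty}-\frac1n\log p_n\le\Gamma$ almost surely.*

The proof measures the progress of arm $i$ by $T_{t,i}/w_i$. A challenger is pulled only when its progress is at most about that of arm 1. Arm 1 is pulled only when its progress is at most a weighted quadratic mean of the challengers' progress. Together these force all arms to advance at the same pace.

## 4 Further Limitations of iKG

The two results here are not needed for Theorem 1. The first shows that the failure of iKG is not caused by unequal variances. It applies to Examples 1 and 3 of [1].

**Proposition 3.** *If $k\ge3$ and all variances are equal, then under the published iKG, almost surely,*

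$$\frac\Gamma2\le\liminf_{n\to\infty}-\frac1n\log p_n\le\limsup_{n\to\infty}-\frac1n\log p_n<\Gamma .$$

One might hope to repair iKG by restoring the lost factor alone. This does not work, which is why Algorithm 1 also replaces the sum in (3).

**Proposition 4.** *Let $k=3$ and $\mu_2\ne\mu_3$. Under the policy that maximizes $(T_{t,i}+2)\,\mathrm{iKG}_{t,i}$, the event $-\frac1n\log p_n\to\Gamma$ has probability zero.*

## 5 Conclusion

The published iKG algorithm is not asymptotically optimal. Once the leader's index is replaced by one that enforces the Chen–Ryzhov test, all conclusions of Theorem 1 of [1] hold, and they follow from a comparison of sample counts at the times of pulls. We have not considered the $\epsilon$-good and feasible arm problems of [1].

## A Proof of Proposition 1

Draw an infinite sequence of samples for each arm in advance, and let its $m$-th pull reveal the $m$-th term. In all the appendices we work on the following event of probability one.

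- **(E1)** The running mean of each arm converges to its true mean.
- **(E2)** No running mean of an arm equals a true mean or a running mean of another arm.
- **(E3)** The running mean of each arm is below its true mean infinitely often.

Here (E1) is the strong law, and (E2) excludes countably many null events. Property (E3) holds because a centered normal random walk is negative infinitely often.

**Existence.** For $0<z<\min_{i\ne1}\Delta_i^2/(2\sigma_1^2)$, put $u_1=1$ and $u_i=\sigma_i^2/(\Delta_i^2/(2z)-\sigma_1^2)$, so that $G_i(u)=z$ for all $i\ne1$. Over this interval, $\sum_{i\ne1}u_i^2/\sigma_i^2$ increases continuously from $0$ to $\infty$. Choose $z$ so that the sum is $1/\sigma_1^2$, and normalize $u$. The result $w$ solves (1). The middle equation of (1) says that

$$\lambda_i=\frac{\sigma_1^2w_i^2}{\sigma_i^2w_1^2}>0\quad(i\ne1)\qquad\text{satisfy}\qquad\sum_{i\ne1}\lambda_i=1.$$

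**Optimality and uniqueness.** Let $v$ be a positive probability vector. Put $r_i=v_i/w_i$ for all $i$, and $a_i=\lambda_iw_1+w_i$ for $i\ne1$, so that $\sum_{i\ne1}a_i=1$. We have

$$\frac{\sigma_1^2}{v_1}+\frac{\sigma_i^2}{v_i}=\frac{\sigma_i^2}{w_i^2}\Big(\frac{\lambda_iw_1}{r_1}+\frac{w_i}{r_i}\Big).$$

Hence $G_i(v)/\Gamma$ is a weighted harmonic mean of $r_1$ and $r_i$, and is at most the corresponding arithmetic mean:

$$\frac{G_i(v)}{\Gamma}=\frac{a_i}{\lambda_iw_1/r_1+w_i/r_i}\le\frac{\lambda_iv_1+v_i}{a_i}.$$

It follows that $G(v)\le\sum_{i\ne1}a_iG_i(v)\le\Gamma$. Equality forces $r_i=r_1$ for all $i$, that is, $v=w$. Every positive solution of (1) is thus the unique maximizer of $G$, so there is only one.

**The posterior error.** Let $Z_n=\min_{i\ne b}Z_{n,i}$ and let $Q$ be the standard normal tail. The posterior probability of $\theta_i>\theta_b$ is $Q(\sqrt{2Z_{n,i}})$, so

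$$Q(\sqrt{2Z_n})\le p_n\le(k-1)\,Q(\sqrt{2Z_n}).$$

The usual normal tail bounds give $-\log p_n=Z_n+O(\log(2+Z_n))$. Since $G(T_n)=nG(T_n/n)\le n\Gamma$, it remains to show that $Z_n=G(T_n)+o(n)$.

Fix $\varepsilon>0$. By (E1) there is an $m$ such that, whenever all counts are at least $m$, we have $b=1$ and $|Z_n-G(T_n)|\le\varepsilon n$. If some count is below $m$, then $Z_n$ and $G(T_n)$ are both $O(m)$, because the running means are bounded and that arm takes part in one of the comparisons. This proves the claim uniformly over count vectors, so it also covers algorithms that depend on the budget $n$. ∎

An algorithm that outputs an arm other than the leader has posterior error at least $1/2$, so it cannot exceed the rate $\Gamma$ either.

## B Proof of Proposition 2

System (1) gives $w_1=8w_2$ and $\Gamma=1/(2(72+9))=1/162$.

With two arms, the indices (3) are the values of one strictly increasing function at $\delta_{t,1}$ and $\delta_{t,2}$. Whichever arm leads, iKG therefore pulls the arm with the larger $\delta_{t,j}$. Since $T^3\le T(T+1)^2\le(T+1)^3$, arm 1 is pulled only if $T_{t,1}\le4(T_{t,2}+1)$, and arm 2 only if $4T_{t,2}\le T_{t,1}+1$. So $T_{t,1}-4T_{t,2}$ stays bounded and $T_n/n\to(4/5,1/5)$. By Proposition 1, the posterior rate is $1/(2(80+5))=1/170$.

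The counts are deterministic, so the frequentist error equals $Q\big((64/T_{n,1}+1/T_{n,2})^{-1/2}\big)$. Its exponent is also $1/170$. ∎

## C Proof of Theorem 1

We begin with two lemmas valid for any sampling policy. We then treat consistency, the sampling rates and optimality in turn.

**Lemma 1.** *Let $h_t$ be nondecreasing with $h_t\to\infty$. If, for large $t$, arm $i$ is pulled only when $T_{t,i}\le h_t$, then $T_{t,i}\le h_t+1$ for all large $t$.*

*Proof.* This is clear if the arm is pulled finitely often. Otherwise let $s<t$ be the time of its last pull. For large $t$, $T_{t,i}=T_{s,i}+1\le h_s+1\le h_t+1$. ∎

**Lemma 2.** *(a) If arm $j$ is pulled infinitely often, then $\mathrm{iKG}_{t,j}\to0$. Otherwise $\liminf_t\mathrm{iKG}_{t,j}>0$.*

*(b) If every arm is pulled infinitely often, then for large $t$ we have $b=1$ and*

$$T_{t,i}^{-4}\,e^{-Z_{t,i}}\le\mathrm{iKG}_{t,i}\le e^{-Z_{t,i}}\qquad(i\ne1).$$

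*Proof.* The index of arm $j$ is a sum of between $1$ and $k-1$ terms $f_{t,i}(\delta_{t,j})$ with $j\in\{i,b\}$. By (2), such a term equals $e^{-Z_{t,i}}(1-e^{-y})$ with $y=Z_{t,i}\delta_{t,j}/(V_{t,i}-\delta_{t,j})$. Since $V_{t,i}\ge\sigma_j^2/T_{t,j}=(T_{t,j}+1)^2\delta_{t,j}$,

$$\frac{Z_{t,i}\,\delta_{t,j}}{V_{t,i}}\le y\le\frac{Z_{t,i}}{T_{t,j}^2}.\tag{4}$$

(a) Each term is at most $Z_{t,i}e^{-Z_{t,i}}/T_{t,j}^2\le T_{t,j}^{-2}$, which gives the first statement. If $j$ is pulled finitely often, then $\delta_{t,j}$ and $\mu_{t,j}$ are eventually constant. By (E1) and (E2), every other sample mean converges to a limit different from the final value of $\mu_{t,j}$. So $V_{t,i}$ and $Z_{t,i}$ eventually stay in a compact subset of $(0,\infty)$, and (4) bounds the term away from $0$.

(b) By (E1), eventually $b=1$, and $Z_{t,i}/V_{t,i}\to\infty$. For large $t$, (4) with $j=i$ then gives $1\ge1-e^{-y}\ge1-e^{-\delta_{t,i}}\ge T_{t,i}^{-4}$. ∎

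**Consistency.** Let $S$ be the set of arms that balanced iKG pulls infinitely often, and suppose that some arm is not in $S$. For large $t$, only arms of $S$ are pulled.

If $\rho_t<1$ at a large time $t$, then the leader has the largest value of $T_{t,i}/\sigma_i$, so it lies in $S$. The arms outside $S$ are then challengers, and by Lemma 2(a) one of them is pulled, which is impossible. Hence for all large $t$ we have $\rho_t\ge1$ and the leader is pulled.

This forces $|S|\ge2$, since otherwise $\rho_t\to0$. So at a large time $t$, the arm of $S$ with the lowest sample mean is not the one pulled, and $\min_{i\in S}\mu_{t,i}$ is eventually nonincreasing. Its limit is $\mu_j$, where $j$ has the lowest true mean in $S$. Thus $\mu_{t,j}\ge\mu_j$ for all large $t$, contradicting (E3). Every arm is therefore pulled infinitely often, and $b=1$ for large $t$.

**Sampling rates.** Put $r_{t,i}=T_{t,i}/w_i$ and $x_{t,i}=r_{t,i}/r_{t,1}$. For large $t$, by (E1),

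$$\rho_t=\sum_{i\ne1}\lambda_ix_{t,i}^2,\qquad Z_{t,i}=(1+o(1))\,r_{t,1}\,g_i(x_{t,i}),$$

where

$$g_i(x)=\frac{\Delta_i^2}{2\big(\sigma_1^2/w_1+\sigma_i^2/(w_ix)\big)}$$

is strictly increasing and $g_i(1)=\Gamma$.

*Suppose a challenger $i$ is pulled at a large time $t$.* Then $\rho_t<1$, so $x_{t,j}<1$ for some challenger $j$, possibly $j=i$. In particular $T_{t,j}\le r_{t,j}<r_{t,1}$. Since $\mathrm{iKG}_{t,i}\ge\mathrm{iKG}_{t,j}$, Lemma 2(b) gives

$$Z_{t,i}\le Z_{t,j}+4\log r_{t,1}\le(\Gamma+o(1))\,r_{t,1}.$$

Hence $g_i(x_{t,i})\le g_i(1)+o(1)$. For any $\varepsilon>0$, arm $i$ is therefore eventually pulled only when $r_{t,i}\le(1+\varepsilon)r_{t,1}$. By Lemma 1,

$$\limsup_{t\to\infty}x_{t,i}\le1\qquad(i\ne1).\tag{5}$$

*Suppose arm 1 is pulled at a large time $t$.* Then $\rho_t\ge1$, that is, $r_{t,1}\le(\sum_{i\ne1}\lambda_ir_{t,i}^2)^{1/2}$. By Lemma 1,

$$\liminf_{t\to\infty}\sum_{i\ne1}\lambda_ix_{t,i}^2\ge1.\tag{6}$$

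The $\lambda_i$ are positive and sum to $1$, so (5) and (6) force $x_{t,i}\to1$ for every $i$. Therefore

$$\frac{T_{t,i}}{t}=\frac{w_ix_{t,i}}{\sum_{j=1}^kw_jx_{t,j}}\longrightarrow w_i.$$

**Asymptotic optimality.** Proposition 1 now gives $-\frac1n\log p_n\to G(w)=\Gamma$. For an arbitrary algorithm, it gives $-\frac1n\log p_n\le\Gamma+o(1)$. ∎

## D Proof of Propositions 3 and 4

Both proofs use one expansion, in which $\sim$ means that the ratio tends to $1$. Suppose every arm is pulled infinitely often. For $j\in\{1,i\}$ we have $Z_{t,i}=O(T_{t,j})$, so $y\to0$ in (4). Also $\delta_{t,j}/V_{t,i}\to0$. Hence $f_{t,i}(\delta_{t,j})\sim e^{-Z_{t,i}}Z_{t,i}\delta_{t,j}/V_{t,i}$, and

$$\mathrm{iKG}_{t,i}\sim\frac{\sigma_i^2Z_{t,i}\,e^{-Z_{t,i}}}{T_{t,i}^3V_{t,i}}\quad(i\ne1),\qquad \mathrm{iKG}_{t,1}\sim\sum_{i\ne1}\frac{\sigma_1^2T_{t,i}^3}{\sigma_i^2T_{t,1}^3}\,\mathrm{iKG}_{t,i}.\tag{7}$$

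**Proof of Proposition 3.** By Lemma 2(a), iKG pulls every arm infinitely often. By Proposition 1 and compactness, it suffices to show that $\Gamma/2\le G(v)<\Gamma$ for each limit point $v$ of $T_n/n$. Let $\sigma^2$ be the common variance and let $\varepsilon>0$ be arbitrary.

By (7), arm 1 is eventually pulled only when $T_{t,1}\le(1+\varepsilon)(\sum_{i\ne1}T_{t,i}^3)^{1/3}$. Lemma 1 then yields

$$v_1^3\le\sum_{i\ne1}v_i^3.\tag{8}$$

Since $k\ge3$, (1) gives $w_1>w_i$ for all $i\ne1$, so $w_1^3=w_1\sum_{i\ne1}w_i^2>\sum_{i\ne1}w_i^3$. Thus $v\ne w$ and $G(v)<\Gamma$.

Now let a challenger $i$ be pulled at a large time $t$. Then $f_{t,i}(\delta_{t,i})\ge\mathrm{iKG}_{t,1}\ge f_{t,i}(\delta_{t,1})$, so $T_{t,i}\le T_{t,1}$. Lemma 2(b) gives $Z_{t,i}\le\min_{j\ne1}Z_{t,j}+4\log t$. Using also $\Gamma\le\Delta_i^2w_i/(2\sigma^2)$, we get

$$\frac{\Gamma\,T_{t,i}}{2w_i}\le\frac{\Delta_i^2T_{t,i}}{4\sigma^2}\le G_i(T_t)\le G(T_t)+\varepsilon t.$$

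The right side is nondecreasing in $t$, so Lemma 1 gives $v_i\le\kappa w_i$ for $i\ne1$, where $\kappa=2G(v)/\Gamma$. By (8) and (1), $v_1\le(\sum_{i\ne1}v_i^2)^{1/2}\le\kappa w_1$. Summing over all arms gives $\kappa\ge1$. ∎

**Proof of Proposition 4.** By Proposition 1 and compactness, it suffices to show that $A=\{T_t/t\to w\}$ is a null event. Write $J_{t,i}=(T_{t,i}+2)\,\mathrm{iKG}_{t,i}$. On $A$, (7) gives

$$J_{t,i}\sim c_ie^{-Z_{t,i}}\quad(i=2,3),\qquad J_{t,1}\sim\lambda_2J_{t,2}+\lambda_3J_{t,3},$$

with deterministic constants $c_i>0$. Put $U_t=Z_{t,2}-Z_{t,3}+\log(c_3/c_2)$, always computed with arm 1 in the role of $b$. A pull of arm 1 requires $J_{t,1}\ge\max(J_{t,2},J_{t,3})$, and $\lambda_2+\lambda_3=1$. So on $A$, for any $\varepsilon>0$, arm 1 is eventually pulled only when $|U_t|\le\varepsilon$.

Write the sample drawn at time $t$ as $\mu_{I_t}+\sigma_{I_t}\xi_t$, where $I_t$ is the arm pulled and $\xi_t$ is standard normal and independent of the past. Then $U_{t+1}=\alpha_t+\beta_t\xi_t+\gamma_t\xi_t^2$, with coefficients determined by the past. On $A$ we have $\gamma_t=O(1/t)$, so $\gamma_t\xi_t^2\to0$ almost surely. Also on $A$, according as $I_t=1$, $2$ or $3$, the coefficient $\beta_t$ is within $o(1)$ of

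$$\frac{2\Gamma\sigma_1}{w_1}\Big(\frac1{\Delta_2}-\frac1{\Delta_3}\Big),\qquad-\frac{2\Gamma\sigma_2}{w_2\Delta_2},\qquad\frac{2\Gamma\sigma_3}{w_3\Delta_3}.$$

These three numbers are nonzero. Let $\eta>0$ be half the smallest of their absolute values. On $A$, a pull of arm 1 at a large time $t+1$ then requires the event

$$B_t=\{|\beta_t|\ge\eta,\ |\alpha_t+\beta_t\xi_t|\le2\varepsilon\}.$$

Given the past, $B_t$ has probability at most $2\varepsilon/\eta$. By the strong law for bounded martingale differences, the times at which $B_t$ occurs almost surely have upper density at most $2\varepsilon/\eta$. On $A$, the pulls of arm 1 have density $w_1$. Taking $\varepsilon<\eta w_1/2$ shows that $A$ is null. ∎
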